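# Flows over Time without Overtaking or Speed Control: A log* Approximation for Analytic Pace Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quickest multicommodity flow problem for road traffic that cannot be controlled once it has departed. Cars neither overtake nor wait en route. Their speed is dictated by the local flow rate through a fixed analytic pace function, such as that of Greenshields. We give a polynomial-time algorithm that chooses routes and departure rates so that no shock or queue ever forms and the time horizon is within a factor $O(\log^* W)$ of optimal. Here $W$ bounds the network size and the positive integer input data. The guarantee holds even against flows that may wait, overtake, and keep the free flow speed up to capacity. For sufficiently large demands we obtain the factor $1+\varepsilon$.

## 1 Introduction

In the flows over time of Ford and Fulkerson [7], every edge has a constant transit time. For this model Fleischer and Skutella [6] approximate the quickest multicommodity flow within $2+\varepsilon$ by repeating a static flow, and within $1+\varepsilon$ if flow may be stored at nodes. There are also approximation algorithms for transit times that depend on the inflow [10] or the load [13] of an edge.

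Hall and Schilling [11] argue that these variants misrepresent road traffic. Their *rate-dependent* model couples flow rate and pace at every point of every edge. They prove $\mathcal{NP}$-hardness, give a heuristic, and ask for approximation algorithms and for a version with the first in first out (FIFO) behavior of single lane roads. Besides overtaking, their model leaves the planner a second freedom that is rarely available in practice: cars may be told to drive more slowly than the traffic requires.

Without these two freedoms, traffic follows the kinematic wave model of Lighthill, Whitham and Richards [15, 19], and the planner chooses only routes and departure rates. Bressan and Han [2] prove that optimal choices exist for total cost objectives. Computing them is a long-standing difficulty in dynamic traffic assignment, because FIFO is a nonconvex constraint [4], and so is the ban on holding cars back. Convex formulations permit holding [22] or realize it by speed limits and ramp metering [5], if necessary separately for each commodity [20]. Exact methods with FIFO use branch and bound [16]. We know of no polynomial-time algorithm with a nontrivial approximation guarantee for several commodities when speeds depend on the flow and cannot be controlled.

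Repeating a static flow does not work, even far below capacity. Suppose that a heavy and a light stream share a road. When the heavy stream ends, cars of the light stream catch up with its tail and leave the road bunched at the rate of the heavy stream. They may then overload a narrow road, or disturb further streams in turn.

**Contributions, Outline of the Paper.** We show that routes and departure rates alone are almost as powerful as full control. We assume that all edges use scaled copies of one analytic pace function. The scaling is the one suggested in [11], and the functions of Greenshields, Davidson and the U.S. Bureau of Public Roads are all analytic.

The main result is Theorem 5.5. Any set of routes with congestion $C$ and dilation $D$ can be served without overtaking, speed control, shocks or queues in time
$$O(C+D\log^* W),$$
and the departure rates can be computed in polynomial time. Here $\log^*$ is the iterated logarithm. The bound resembles the $O(C+D)$ theorem for packet routing [14], but there packets may be held at every node. It yields an $O(\log^* W)$-approximation for the quickest flow problem, and so addresses both questions of [11] in a model stricter than theirs. It also shows that speed control, overtaking and storage together shorten the optimal time horizon by at most this factor.

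Sections 2 and 3 give the definitions. Section 4 shows that a sufficiently accurate approximate flow is close to an exact one. Section 5 constructs such an approximate flow and presents the algorithm. Section 6 achieves the horizon $(1+\varepsilon)C$ when $C\ge c_\varepsilon D\log W\log\log W$.

## 2 Preliminaries

An instance consists of a directed graph $G=(V,E)$ with free flow transit times $\tau_e$ and capacities $u_e$, and of commodities, each with a source, a different sink, and a demand. All these numbers are positive integers. Let $W\ge16$ be the least integer that bounds them, $|V|$, $|E|$ and the number of commodities. We assume that every sink is reachable from its source.

**2.1 Routings.** A *routing* splits each demand into volumes $b_P>0$ on simple paths $P$ from the source to the sink. Let $L_P=\sum_{e\in P}\tau_e$. The *congestion* and the *dilation* of the routing are
$$C=\max_e\frac1{u_e}\sum_{P\ni e}b_P,\qquad D=\max_P L_P .$$
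Both are at most $W^2$.

**2.2 Constant Transit Times.** Let $T^*$ be the optimal time horizon in the classical model. There, flow enters edge $e$ at total rate at most $u_e$, needs time $\tau_e$ to cross it, and may be stored at nodes. We use the static part of the $(2+\varepsilon)$-approximation in [6].

**Theorem 2.1 (Fleischer and Skutella).** *There is a routing with $C,D\le T^*$. For fixed $\varepsilon>0$, a routing with rational volumes and $C,D\le(1+\varepsilon)T^*$ can be computed in polynomial time.*

## 3 The Model without Speed Control

**Pace.** The *load* $F$ at a point of edge $e$ is the flow rate there divided by $u_e$. At load $F$, cars need $p(F)$ times as long per unit of distance as on an empty road. We fix the function $p$ once and for all.

**Analyticity Assumption.** *The function $p:[0,1)\to[1,\infty)$ is nondecreasing, satisfies $p(0)=1$, and extends holomorphically to a neighborhood of $[0,1)$. Its $j$-th Taylor coefficient at $0$ is rational and computable in time polynomial in $j$.*

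The uncongested branch of the Greenshields curve [9] is $p(F)=2/(1+\sqrt{1-F})$. Other examples are $1+0.15F^4$ and $1+\beta F/(1-F)$ with rational $\beta>0$. Constants, written $c$ or hidden in $O(\cdot)$, may depend on $p$ but never on the instance. The value of $c$ may change from line to line.

**Natural Flows.** Fix a routing. We describe a point of $P$ by its free flow time $s\in[0,L_P]$ from the start of $P$. A *family* $f$ consists of one function $f_P(t,s)$ of time and position for each path. It is *smooth* if every $f_P$ is $C^\infty$ on each closed edge and continuous across nodes. In a sum over the paths through an edge, all terms are evaluated at the same point of that edge.

A *natural flow* with time horizon $T$ is a smooth family $f\ge0$ that vanishes outside a time interval of length $T$, has $\int f_P(t,0)\,dt=b_P$, and satisfies on every edge $e$
$$\partial_s f_P+\partial_t\big(p(F)f_P\big)=0,\qquad F=\frac1{u_e}\sum_{Q\ni e}f_Q<1. \tag{3.1}$$
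Here $f_P$ is the flow rate of the cars following $P$, and $p(F)f_P$ is their density. Thus (3.1) is flow conservation, in the multi-path form of the kinematic wave model (see [3]). The *departure rates* $f_P(\cdot,0)$ determine the flow by the method of characteristics.

**3.1 Comparison of Models.** In a natural flow all cars obey $dt/ds=p(F)$. Their trajectories cannot cross, so FIFO holds. No car is slowed down artificially or stored at a node. Wherever there is flow, the pair of rate and pace lies on the curve that bounds the feasibility region in [11].

Every road is uncongested and below capacity, so a junction can pass on everything that arrives. Priority rules and spillback never come into play, and the queues of the model in [2] stay empty.

Conversely, consider any model that respects the capacities and in which no car crosses $e$ faster than in time $\tau_e$. Its flows can be imitated in the classical model by storing flow at the head of each edge. Hence $T^*$ is a lower bound for all such models, including natural flows and the model of [2]. We compare our solutions with $T^*$.

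## 4 Stability

From now on time and position are measured in a unit $H\ge D$. This leaves (3.1) unchanged, and the volume condition becomes $H\int f_P(t,0)\,dt=b_P$. After deleting unused edges we have $1/H\le\tau_e\le1$ and $L_P\le1$.

**4.1 Symmetric Form.** Let $x_P>0$ be *feasible* static rates, that is, $\sum_{P\ni e}x_P\le u_e$ for all $e$. At each point of $e$ define
$$\langle v,w\rangle=\sum_{Q\ni e}\frac{x_Q}{u_e}v_Qw_Q ,$$
and $\|v\|^2=\langle v,v\rangle$ for real $v$. The weights sum to at most one. If $f_P=x_Pz_P^2$, then $F=\|z\|^2$, and the differential equation in (3.1) follows from
$$\mathcal Lz:=\partial_sz+p(F)\,\partial_tz+\tfrac12\big(\partial_tp(F)\big)z=0. \tag{4.1}$$
We can write $\mathcal Lz=\partial_sz+M(z)\partial_tz$, where
$$M(z)v=p(F)v+p'(F)\langle z,v\rangle z .$$
The operator $M(z)$ is self-adjoint and satisfies $\langle M(z)v,v\rangle\ge\|v\|^2$. Moreover, $u_e\|v\|^2$ is a sum over paths, so the nodes create no boundary terms in an energy estimate.

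On one edge, (3.1) is a system of Keyfitz–Kranzer type [12]. Energy estimates for symmetric systems are classical (see [8]). Our energy is a quadratic counterpart of Bramson's entropy for FIFO queueing networks [1].

**4.2 From Approximate to Exact Flows.** The accuracy required in the next lemma depends only polynomially on $W$, although a disturbance may pass through very many junctions.

**Lemma 4.1.** *Let $0<\theta<\theta'<1$ and $B\ge1$. There is a constant $c_1=c_1(p,\theta,\theta',B)$ such that the following holds for $R\ge1$ and $0<\eta\le e^{-c_1R}/(WH)$. Let $y$ be a real smooth family on the time interval $[-R,R]$. Let $\alpha_P$ be real smooth functions supported in $[-R,\,R-1-p(\theta')]$. Suppose that for all $P$, $s$ and $|t|\le R$:*

1. *$\|y\|^2\le\theta$, and $|\partial_t^iy_P|\le B$ for $0\le i\le3$;*
2. *$|\partial_t^i(\mathcal Ly)_P|\le\eta$ for $0\le i\le2$;*
3. *$|\partial_t^iy_P(-R,s)|\le\eta$ and $|\partial_t^i(\alpha_P(t)-y_P(t,0))|\le\eta$ for $0\le i\le2$.*

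*Then (3.1) has a smooth solution with departure rates $x_P\alpha_P^2$ and loads at most $\theta'$ that vanishes outside $[-R,R]$.*

*Proof.* We solve $\mathcal Lz=0$ with $z_P(\cdot,0)=\alpha_P$ and $z=0$ for $t\le-R$. In this proof $c$ may depend on $\theta,\theta',B$.

*Continuation.* Suppose that a smooth solution exists for $t<t_1$, with $F\le\theta'$ and $\|\partial_tz\|\le B+1$. We show that it extends beyond $t_1$.

On an edge with local coordinate $\xi$, the load satisfies $\partial_\xi F+g'(F)\partial_tF=0$, where $g(F)=Fp(F)$ and $g'\ge1$. So $F$ is constant along the lines $t=t_0+\xi g'(F(t_0,0))$. Their Jacobian is $\partial t/\partial t_0=1+\xi g''(F)\partial_tF(t_0,0)$, and
$$(\partial t/\partial t_0)^{-1}=1-\xi g''(F)\,\partial_tF(t,\xi)\le c\qquad\text{for }t<t_1 .$$
The Jacobian is thus at least $1/c$, and it changes at a bounded rate along each line. Hence the lines with $t_0<t_1$ do not cross before some time $t_1+\Delta$ with $0<\Delta<1/H$.

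Given $F$, equation (4.1) is a linear transport equation for each $z_P$. Its solution satisfies $\|z\|^2=F$, since both sides solve $\partial_\xi w+\partial_t(p(F)w)=0$ with the same inflow. As $\Delta<\tau_e$, this determines smooth outflows of all edges up to time $t_1+\Delta$. Together with the $\alpha_P$, they give smooth inflows up to that time. The new characteristics do not cross for a short while either, which proves the claim.

*Energy estimate.* Put $v_i=\partial_t^i(z-y)$ and $\rho=\sqrt{\theta'}-\sqrt\theta$. Consider an initial part of $[-R,R]$ on which $z$ exists and
$$\|v_0\|,\ \|v_1\|\le\rho . \tag{4.2}$$
Differentiate the identity $\partial_sv_0+M(z)\partial_tv_0=(M(y)-M(z))\partial_ty-\mathcal Ly$ up to twice in $t$. This gives, for $i\le2$,
$$\partial_sv_i+M(z)\partial_tv_i=h_i,\qquad \|h_i\|\le c\big(\|v_0\|+\|v_1\|+\|v_2\|+\eta\big). \tag{4.3}$$
Indeed, the first three derivatives of $M$ on the ball $\|z\|^2\le\theta'$ are bounded independently of the dimension, $\partial_tz$ is bounded, and $\partial_t^2z=\partial_t^2y+v_2$ enters only linearly. Since $M=M(z)$ is self-adjoint,
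$$\partial_s\|v_i\|^2+\partial_t\langle Mv_i,v_i\rangle=\langle(\partial_tM)v_i,v_i\rangle+2\langle h_i,v_i\rangle .$$
Multiply by $u_e$, integrate over $e$, and sum over all edges. The first term telescopes along each path to $\sum_Px_P\big(v_{i,P}(t,L_P)^2-v_{i,P}(t,0)^2\big)$. This is at least $-W^2\eta^2$, because $\sum_Px_P\le\sum_eu_e\le W^2$. Therefore
$$\mathcal E(t)=\sum_{i\le2}\sum_eu_e\int_e\langle Mv_i,v_i\rangle$$
satisfies $\mathcal E'\le c(\mathcal E+W^2\eta^2)$ and $\mathcal E(-R)\le cW^2\eta^2$. It follows that $\mathcal E\le e^{cR}W^2\eta^2$.

For $i\le1$, equation (4.3) bounds $\partial_sv_i$ in terms of $v_0,v_1,v_2$ and $\eta$. So on each edge
$$\max\|v_i\|^2\le\frac2{\tau_e}\int_e\|v_i\|^2+2\tau_e\int_e\|\partial_sv_i\|^2\le c\,(H\mathcal E+\eta^2).$$
For large $c_1$ this improves (4.2) from $\rho$ to $\rho/2$. By continuity and the continuation step, $z$ exists and satisfies (4.2) up to time $R$. In particular $F\le\theta'$.

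Finally, every trajectory reaches the end of its path within time $p(\theta')$. So the network is empty from time $R-1$ on. ♢

## 5 Computation of Natural Flows over Time

We want to raise the load from almost zero to a constant and lower it again, both within $O(\log^*W)$ time units. The obstacle is the derivative $\partial_tp(F)$ in (4.1): each interaction between streams costs one time derivative.

A holomorphic function can pay for derivatives by giving up part of its domain, as in Nagumo's proof of the Cauchy–Kovalevskaya theorem [17, 21]. In our setting the loss per unit of time is proportional to the load. A light load therefore needs only a thin domain. On a thin domain a holomorphic function can decay very quickly, which makes the load lighter still. Repeating this produces decay like a tower of exponentials. To use the effect at both ends, we solve forward in time while the load falls and backward in time while it rises.

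**5.1 The Domain and the Profile.** Let $A\ge8$ and $N\ge3$ be integers. Define $2=n_0<\dots<n_J=N$ by $n_{j-1}=\lceil\log_2n_j\rceil$. Then
$$J=O(\log^*N),\qquad \tfrac32n_{j-1}\le n_j\le2^{n_{j-1}} .$$
Put $a_j=A+5j$ and $R=a_J+4$. Let $r$ equal $5$ on $[0,a_{-1}]$, take the value $1/n_j$ at $a_j$ for $0\le j\le J$, vanish from $a_{J+1}$ on, and be linear between consecutive $a_j$. For complex $t$ define
$$\delta(t)=r(|\mathrm{Re}\,t|)-\mathrm{dist}(\mathrm{Im}\,t,2\pi\mathbb Z),\qquad\Omega=\{t:\delta(t)>0\}.$$
Modulo $2\pi i$, the set $\Omega$ is a full band with two thin tails. Let $\nu(t)=n_j$ if $a_j\le|\mathrm{Re}\,t|<a_{j+1}$, and $\nu(t)=2$ if $|\mathrm{Re}\,t|<a_0$. The following facts for $t,t'\in\Omega$ follow directly from the definitions.

- (a) We have $\delta\le5$. On the disc of radius $\delta(t)/4$ around $t$ we have $\delta\ge\delta(t)/2$.
- (b) On $[a_{-1},|\mathrm{Re}\,t|]$ the function $r$ decreases at rate at least $1/(15\nu(t))$.
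- (c) If $|\mathrm{Re}\,t-\mathrm{Re}\,t'|\le5$, then $2^{-\nu(t')}\le1/\nu(t)$.
- (d) If $t\in[-R,R]$, then $\delta(t)\ge2^{-\nu(t)}/5$.

The departure rates will be modifications of the *profile* $m=e^{-U}$, where
$$U(t)=\sum_{l=0}^{J-1}\Big(e^{n_l(t-a_l-2)}+e^{n_l(-t-a_l-2)}\Big).$$

**Lemma 5.1.** *For $t\in\Omega$, $s\in[0,1]$ and $\nu=\nu(t)$,*
$$\mathrm{Re}\,U(t-s)\ge\nu^2/2-3,\qquad|U^{(i)}(t-s)|\le e^{c\nu}\quad(0\le i\le3).$$

*Proof.* The terms with $a_l>|\mathrm{Re}\,t|$ have modulus at most $e^{-n_l}$. Together they contribute less than $1$ to $|U|$ and $O(1)$ to its derivatives. This settles the case $|\mathrm{Re}\,t|<a_0$.

Now let $a_j\le|\mathrm{Re}\,t|<a_{j+1}$, and consider a term with $l\le j$. Since $\mathrm{dist}(\mathrm{Im}\,t,2\pi\mathbb Z)<1/n_l$, its argument lies in $[-1,1]$. So its real part is at least half its modulus. The modulus is at most $e^{5n_l(j+1-l)}\le e^{7n_j}$, which gives the upper bounds. If $j\ge1$, one of the two terms with $l=j-1$ has modulus at least $e^{2n_{j-1}}\ge n_j^2$, which gives the lower bound. For $j=0$ the claim is only $\mathrm{Re}\,U\ge-1$. ♢

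For computations we need a polynomial version of $m$. On the band $|\mathrm{Re}\,t|\le R+3$ we have $|U|\le e^{cn_{J-1}}=N^{O(1)}$. Hence for some $q=N^{O(1)}$ the sum $\tilde m=\sum_{i\le q}(-U)^i/i!$ is within $e^{-N^2}/6$ of $m$ on that band. By Cauchy's estimate,
$$|(m-\tilde m)^{(i)}(t)|\le e^{-N^2}\qquad(0\le i\le3,\ |\mathrm{Re}\,t|\le R+2). \tag{5.1}$$
Both $\tilde m$ and $U'$ are Laurent polynomials in $e^t$ of degree at most $\mu=qN$.

On the real axis $0<m\le1$, and $m\ge0.9$ on $[-A,A]$. Consequently
$$I:=\int_{-a_J}^{a_J}\tilde m\,dt\ge A,\qquad\int_{-a_J}^{a_J}|\tilde m|\,dt\le2I. \tag{5.2}$$
When we use $m$, $\tilde m$ or $U'$ as a family, we evaluate it at $t-s$.

**5.2 Transport in Both Directions of Time.** Consider families that are holomorphic and $2\pi i$-periodic in $t\in\Omega$, and jointly continuous on each edge. They may jump at nodes. Let $X$ and $Y$ be the Banach spaces of such families with the norms
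$$\|\varphi\|_X=\sup|\varphi|+\sup\delta^{1/2}|\partial_t\varphi|,\qquad\|\varphi\|_Y=\sup2^{\nu}|\varphi|+\sup2^{\nu}\delta^{1/2}|\partial_t\varphi| .$$
The suprema range over $P$, $t$ and $s$. The space $X$ is a Banach algebra, $\|\varphi\|_X\le\|\varphi\|_Y$, and $\|\varphi\psi\|_Y\le\|\varphi\|_Y\|\psi\|_X$.

The next lemma recovers the lost derivative.

**Lemma 5.2.** *There is a linear map $S:Y\to X$ such that $S\varphi$ is continuous across nodes, $(\partial_s+\partial_t)S\varphi=\varphi$, and*
$$\|S\varphi\|_X+\|\partial_tS\varphi\|_X\le c\|\varphi\|_Y$$
*with an absolute constant $c$.*

*Proof.* Fix a path $P$ and let $\|\varphi\|_Y\le1$. The band $|\mathrm{Re}\,t|\le3$ lies in $\Omega$. There we have a Laurent expansion $\varphi=\sum_k\varphi_k(s)e^{kt}$ with $|\varphi_k|\le e^{-3|k|}$. Let $\varphi^+$ be the part with $k\ge0$ and $\varphi^-$ the part with $k<0$.

The series for $\varphi^+$ converges on $\mathrm{Re}\,t<3$. On $\mathrm{Re}\,t\le2$, it and its first two time derivatives are $O(1)$. The mirrored statements hold for $\varphi^-$. The identity $\varphi=\varphi^++\varphi^-$ extends both functions to all of $\Omega$. Define
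$$S\varphi(t,s)=\int_0^s\varphi^+(t-\sigma,s-\sigma)\,d\sigma-\int_0^{L_P-s}\varphi^-(t+\sigma,s+\sigma)\,d\sigma . \tag{5.3}$$
This is continuous in $s$ and solves the equation. It remains to show
$$|S\varphi|\le c,\qquad|\partial_tS\varphi|\le c,\qquad|\partial_t^2S\varphi|\le c\,\delta^{-1/2}.$$
We treat the first integral, as the second is symmetric.

For $\mathrm{Re}\,t\le2$ the bounds follow from those on $\varphi^+$. For $\mathrm{Re}\,t>2$ write $\varphi^+=\varphi-\varphi^-$. The term $\varphi^-$ contributes $O(1)$, and $|\varphi|\le1$, so only the derivatives of $\varphi$ matter. If $\mathrm{Re}\,t\le a_{-1}+1$, then $\delta(t-\sigma)>0.9$, and Cauchy's estimate bounds these derivatives by a constant.

Otherwise put $\kappa=1/(15\nu(t))$. By (b), $\delta(t-\sigma)\ge\delta(t)+\kappa\sigma$. By (a) and (c), we have $|\partial_t\varphi|\le c\kappa\,\delta(t-\sigma)^{-1/2}$ on the disc of radius $\delta(t-\sigma)/4$ around $t-\sigma$. Cauchy's estimate gives $|\partial_t^2\varphi|\le c\kappa\,\delta(t-\sigma)^{-3/2}$ at its center. The required bounds now follow from
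$$\int_0^1\frac{\kappa\,d\sigma}{(\delta(t)+\kappa\sigma)^{1/2}}\le2,\qquad\int_0^1\frac{\kappa\,d\sigma}{(\delta(t)+\kappa\sigma)^{3/2}}\le\frac2{\delta(t)^{1/2}} .\qquad♢$$

**5.3 An Approximate Flow.** Let $x$ be feasible. We look for flow rates $f_P=\lambda x_Pm\psi_P$, where $\lambda$ is small and $\psi$ is close to $1$. Write
$$\tilde F=\lambda\langle\tilde m,\psi\rangle,\qquad\Gamma=(p(\tilde F)-1)\psi .$$
Since $(\partial_s+\partial_t)m=0$ and $\partial_tm=-U'm$, the equation $\partial_sf_P+\partial_t(p(\tilde F)f_P)=0$ holds if
$$(\partial_s+\partial_t)\psi=U'\Gamma-\partial_t\Gamma . \tag{5.4}$$
To control the volume on each path, define
$$(\Pi\varphi)_P=\varphi_P-\frac1I\int_{-a_J}^{a_J}\tilde m(t)\varphi_P(t,0)\,dt .$$
By (5.2), $\Pi$ has norm at most $3$ on $X$.

**Lemma 5.3.** *There is a rational $\lambda_0>0$, depending only on $p$, such that for complex $|\lambda|\le2\lambda_0$ the equation*
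$$\psi=1+\Pi\big(S(U'\Gamma)-\partial_tS\Gamma\big) \tag{5.5}$$
*has a unique solution with $\|\psi-1\|_X\le1/2$. It has an expansion $\psi=\sum_k\lambda^k\psi^{(k)}$ with $\|\psi^{(k)}\|_X\le(2\lambda_0)^{-k}$. For real $\lambda$ and $t$ it is a real smooth family that satisfies (5.4) and*
$$\int_{-a_J}^{a_J}\tilde m(t)\psi_P(t,0)\,dt=I\qquad\text{for all }P. \tag{5.6}$$

*Proof.* The quantity $2^\nu e^{-\nu^2/2+c\nu}$ is bounded in $\nu$. By Lemma 5.1 and (5.1), the functions $\tilde m(t-s')$ and $U'(t-s)\tilde m(t-s')$ therefore have $Y$-norm $O(1)$, uniformly in $s,s'\in[0,1]$. Since the weights in $\langle\cdot,\cdot\rangle$ sum to at most one, the linear maps $\psi\mapsto\tilde F$ and $\psi\mapsto U'\tilde F$ from $X$ to $Y$ have norm at most $c|\lambda|$.

Write $p(F)-1=F\gamma(F)$, where $\gamma$ is a convergent power series. For small $|\lambda|$, the map $\psi\mapsto\gamma(\tilde F)\psi$ is bounded and Lipschitz on the ball $\|\psi-1\|_X\le1/2$ of the algebra $X$. Hence $\Gamma$ and $U'\Gamma$, as maps from this ball to $Y$, have size and Lipschitz constant at most $c|\lambda|$. By Lemma 5.2, the right side of (5.5) is a contraction of the ball if $\lambda_0$ is small enough.

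Its iterates, started at $1$, converge uniformly in $\lambda$. They are holomorphic in $\lambda$ and real for real $\lambda,t$. Cauchy's estimate gives the bound on $\psi^{(k)}$. Equations (5.4) and (5.6), and continuity across nodes, follow from (5.5). Smoothness in $s$ on each edge follows inductively from (5.4). ♢

We also take $\lambda_0$ so small that $3\lambda_0<1$ and $p(3\lambda_0)\le2$. From now on $\psi$ denotes the solution for $\lambda=\lambda_0$.

**5.4 Computing the Correction.** We use the static rates $x_P=b_P/(\lambda_0HI)$. By (5.2) they are feasible if $A\ge C/(\lambda_0H)$.

**Lemma 5.4.** *Let $H$ and the volumes be rational, let $A\ge C/(\lambda_0H)$, and let $N$ exceed a suitable constant. One can compute Laurent polynomials $\hat\psi_P$ in $e^t$ with rational coefficients such that*
$$|\partial_t^i(\hat\psi_P(t)-\psi_P(t,0))|\le e^{-N^2/2}\qquad(0\le i\le2,\ t\in[-R,R]).$$
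*The running time is polynomial in $A$, $N$ and the encoding length of the instance, the routing and $H$.*

*Proof.* Truncate the expansion of $\psi$ after order $N^2$. The error in $X$ is at most $2^{-N^2}$. By (a), (d) and Cauchy's estimate, the error and its first two derivatives are at most $2^{-N^2}e^{cN}\le\frac12e^{-N^2/2}$ on $[-R,R]$.

Equation (5.5) expresses $\psi^{(k)}$ through $\psi^{(0)}=1,\dots,\psi^{(k-1)}$. On an edge with local coordinate $\xi$, put $\zeta=e^{t-\xi}$. We claim that $\psi^{(k)}$ is a polynomial of degree at most $k$ in $\xi$ and a Laurent polynomial of degree at most $2k\mu$ in $\zeta$.

The families $\tilde m$ and $U'$ are Laurent polynomials in $\zeta$ alone. A term of order $k$ in $\Gamma$ is a product of $i\ge1$ factors $\tilde m$ and of coefficients of $\psi$ of total order $k-i$. By induction, the terms of order $k$ in $\Gamma$ and $U'\Gamma$ have degree at most $k-1$ in $\xi$ and at most $2k\mu$ in $\zeta$. By (5.3), $S$ maps $e^{l(t-s)}w(s)$ to
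$$e^{l(t-s)}\int_0^sw\quad(l\ge0),\qquad-e^{l(t-s)}\int_s^{L_P}w\quad(l<0).$$
This raises the degree in $\xi$ by at most one and proves the claim.

The maps $S$, $\partial_t$ and $\Pi$ act on these polynomials by explicit formulas. With truncated multiplication of power series in $\lambda$, all coefficients are thus obtained by polynomially many additions and multiplications. The inputs are rationals, exponentials of polynomially bounded rationals, and $1/I$. Each can be computed to a given number of bits in polynomial time.

It remains to control rounding. The series $\psi$, $\tilde F^i$, $p(\tilde F)$, $\Gamma$ and $U'\Gamma$ are uniformly bounded in $X$ for $|\lambda|\le2\lambda_0$. So their terms of order $k$ are at most $c^{k+1}$ on the line $\mathrm{Re}\,t=0$. Taking Fourier coefficients in $t$ and interpolating in $\xi\in[0,1/H]$ bounds each coefficient of $\xi^j\zeta^l$ by $(cH)^{k+1}e^{|l|}$. The coefficients of $U^i/i!$ are bounded as well. All other intermediate values are sums of polynomially many products of boundedly many such numbers and inputs.

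Hence all exact intermediate values are at most $2^b$, where $b$ is polynomially bounded. As long as the errors are below one, an operation increases the largest error by a factor of at most $2^{b+2}$. Fixed point arithmetic with polynomially many bits therefore gives the required accuracy. ♢

**5.5 Quickest Flow Algorithm.** Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $c_2$ be a sufficiently large constant.

> **ALGORITHM: NATURAL QUICKEST FLOW**
>
> 1. Compute a routing with $C,D\le2T^*$ by Theorem 2.1.
> 2. Set $H=\max\{D,\,C/\log^*W\}$, $A=8+\lceil C/(\lambda_0H)\rceil$ and $N=\lceil c_2\log W\rceil$.
> 3. Compute the polynomials $\hat\psi_P$ by Lemma 5.4.
> 4. With $\chi(t)=\chi_0(|t|-a_J)$, use the following departure rates, in the time unit $H$:
> $$f_P(t,0)=\frac{b_P}{HI_P}\,\chi(t)^2m(t)\hat\psi_P(t),\qquad I_P=\int\chi^2m\hat\psi_P\,dt .$$

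The output consists of the routing, the parameters and the $\hat\psi_P$. These specify the departure rates exactly.

**Theorem 5.5.** *Let $p$ satisfy the analyticity assumption. For any routing with rational volumes, steps 2–4 compute in polynomial time the departure rates of a natural flow with time horizon $O(C+D\log^*W)$. With the routing of step 1, the time horizon is $O(T^*\log^*W)$.*

*Proof.* We have $H\le W^2$, $R=O(\log^*W)$ and $N=O(\log W)$, so the running time is polynomial. Step 4 sends exactly the volume $b_P$ on $P$. Its rates equal $x_P\alpha_P^2$, where
$$\alpha_P=\chi\sqrt{\lambda_0(I/I_P)\,m\hat\psi_P}.$$
These functions are smooth, since $\hat\psi_P\ge1/4$ on $[-R,R]$. They vanish for $|t|\ge R-3$. We apply Lemma 4.1 with
$$y=\sqrt{\lambda_0m\psi},\qquad\theta=2\lambda_0,\qquad\theta'=3\lambda_0,\qquad\eta=e^{-N}.$$
For large $c_2$ we have $R\le N$ and $\eta\le e^{-c_1R}/(WH)$.

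*Condition 1.* On $[-R,R]$ we have $1/2\le\psi\le3/2$, so $\|y\|^2\le\theta$. By (a), (d) and Cauchy's estimate, the first three time derivatives of $\psi$ are at most $e^{c\nu}$. With Lemma 5.1 this gives
$$|\partial_t^iy_P|\le e^{-\nu^2/4+c\nu}\qquad(0\le i\le3). \tag{5.7}$$
The right side is bounded by a constant $B$ that does not depend on $c_2$.

*Condition 2.* By (5.4), $y$ solves (4.1) with $\tilde F$ in place of $F=\|y\|^2$. Thus
$$\mathcal Ly=\big(p(F)-p(\tilde F)\big)\partial_ty+\tfrac12\,y\,\partial_t\big(p(F)-p(\tilde F)\big).$$
Here $F-\tilde F=\lambda_0\langle m-\tilde m,\psi\rangle$. By (5.1), $\mathcal Ly$ and its first two time derivatives are at most $e^{-N^2+cN}\le\eta$.

*Condition 3.* For $a_J\le|t|\le R$ we have $\nu=N$, and hence $m\le e^{3-N^2/2}$. Together with (5.1), (5.6) and Lemma 5.4, this gives $|I_P-I|\le cRe^{-N^2/2}$. On $|t|\le a_J$, where $\chi=1$, the difference $\alpha_P-y_P(\cdot,0)$ and its first two derivatives are therefore at most $e^{-N^2/2+cN}$. On $a_J\le|t|\le R$, both $y_P$ and $\alpha_P$, with their first two time derivatives, are at most $e^{-N^2/4+cN}$, as in (5.7). This includes $t=-R$. For large $c_2$ all these bounds are below $\eta/2$.

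Lemma 4.1 now yields a natural flow. In the original unit its time horizon is
$$2RH=O(H\log^*W)=O(C+D\log^*W).\qquad♢$$

**Remark.** Steps 2–4 do not change the routing. If it respects a cost budget, or a bound on detours as in [11], then so does the natural flow.

## 6 Large Demands

The flows of Section 5 use only a small constant fraction of the capacities. If the congestion is somewhat larger than the dilation, almost the full capacities can be used. In that case one explicit departure profile serves all paths.

**Theorem 6.1.** *Let $p$ satisfy the analyticity assumption and let $0<\varepsilon\le1$. There is a constant $c_\varepsilon$ such that every routing has a natural flow with time horizon at most*
$$\max\{(1+\varepsilon)C,\ c_\varepsilon D\log W\log\log W\}.$$
*Its departure rates are given by (6.1) below.*

*Proof.* Constants may now depend on $\varepsilon$. Put $\theta=1/(1+\varepsilon/3)$ and $\theta'=(1+\theta)/2$. For a large constant $c_3$ let
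$$K=\lceil c_3\log W\rceil,\qquad\Lambda=\lceil\ln K\rceil+2,$$
$$A=1+\lceil3(\Lambda+3+p(\theta'))/\varepsilon\rceil,\qquad R=A+\Lambda+2+p(\theta').$$
In this proof $U(t)=e^{t-A}+e^{-t-A}$ and $\chi(t)=\chi_0(|t|-A-\Lambda)$. Since $e^{-U}\ge1-U$, we have $I:=\int\chi^2e^{-U}dt\ge2A-2$. We use the departure rates
$$f_P(t,0)=\frac{b_P}{HI}\,\chi(t)^2e^{-U(t)},\qquad H=\max\Big\{\frac D\ell,\ \frac C{\theta(2A-2)}\Big\}, \tag{6.1}$$
where $\ell=\Theta(1/K)$ is fixed below. All paths then have length at most $\ell$, and the rates $x_P=b_P/(\theta HI)$ are feasible. We have $f_P(t,0)=x_P(\chi y^0)^2$ with $y^0(t)=\sqrt\theta\,e^{-U(t)/2}$.

We construct an approximate solution by $K$ correction steps on shrinking strips, a device familiar from averaging theory [18]. Choose $0<\beta\le1/2$ such that $\theta+6\beta<\theta'$ and $p$ is holomorphic within distance $7\beta$ of $[0,\theta]$.

For $|\mathrm{Im}\,t|\le\beta$ we have $|\mathrm{Im}\,U|\le\tan\beta\cdot\mathrm{Re}\,U$. So $y^0$ is within $\beta$ of the real number $\sqrt\theta\,e^{-\mathrm{Re}\,U/2}\in[0,\sqrt\theta]$. If all components of a family $y$ are within $\beta$ of $y^0$, then $\langle y,y\rangle$ is within $6\beta$ of $[0,\theta]$.

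Let $\mathcal N(y)=M(y)\partial_ty$. For two such families $y,\bar y$, holomorphic in $t$, Cauchy's estimate gives
$$|\mathcal N(y)|\le c_4K\max|y|,\qquad|\mathcal N(y)-\mathcal N(\bar y)|\le c_4K\max|y-\bar y| \tag{6.2}$$
with a constant $c_4\ge1$. The maxima range over all paths and positions, and over the disc of radius $\beta/(2K+2)$ around the time in question. Set $\ell=\beta/(2c_4K)$ and
$$y_P^{k+1}(t,s)=y^0(t)-\int_0^s\mathcal N(y^k)_P(t,s')\,ds' .$$
Let $\beta_k=\beta(1-k/(2K+2))$. By induction with (6.2), we have $|y^{k+1}-y^k|\le\beta2^{-k-1}$ for $|\mathrm{Im}\,t|\le\beta_{k+1}$. In particular all iterates stay within $\beta$ of $y^0$.

Take $y=y^K$. It is bounded, $y_P(t,0)=y^0(t)$, and $\|y\|^2\le\theta+3\beta$ for real $t$. For $|\mathrm{Im}\,t|\le\beta/2$,
$$|\mathcal Ly|=|\mathcal N(y^K)-\mathcal N(y^{K-1})|\le c_4K2^{-K}.$$
If $t_0$ is real and $|t_0|\ge A+\Lambda$, then $|y^0|\le e^{-K}$ on the disc of radius $\beta$ around $t_0$. The first bound in (6.2) gives inductively $|y^k|\le2e^{-K}$ on the disc of radius $\beta_k$.

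By Cauchy's estimate, conditions 1–3 of Lemma 4.1 hold with $\alpha_P=\chi y^0$, $\eta=cK2^{-K}$, a constant $B$, and $\theta+3\beta$ in place of $\theta$. Since $R=O(\log K)$ and $H=O(KW^2)$, this $\eta$ is small enough when $c_3$ is large. We obtain a natural flow with time horizon
$$2RH=\max\Big\{\frac{2RD}\ell,\ \frac{RC}{\theta(A-1)}\Big\}.$$
The first term is $O(DK\log K)$. The second is at most $(1+\varepsilon/3)^2C\le(1+\varepsilon)C$. ♢

A routing of minimum congestion can be found by linear programming. It has $C\le T^*$ and $D\le|V|\max_e\tau_e$. For fixed $\varepsilon$, Theorem 6.1 therefore gives a polynomial-time $(1+\varepsilon)$-approximation whenever
$$T^*\ge c_\varepsilon|V|\max_e\tau_e\cdot\log W\log\log W .$$
In any fixed network this holds once the demands are scaled up far enough.

## 7 Conclusion

For a fixed analytic pace function, routes and departure rates suffice to come within a factor $O(\log^*W)$ of the quickest flow, and they can be found in polynomial time. The resulting traffic obeys FIFO, needs no speed advice, and forms neither shocks nor queues.

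We have not optimized the constants, and we make no claim that the algorithm of Section 5 is practical. The main open question is whether $\log^*W$ can be replaced by a constant. We have no lower bound that rules this out. It would also be interesting to treat pace functions that are not analytic, and to obtain the single bound $(1+\varepsilon)C+O_\varepsilon(D\log^*W)$.
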